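# On the Asymptotic Suboptimality of Maximum Margin Learning in Correctly Specified Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin Bayesian networks (MMBNs) can be inconsistent even if the network represents the true distribution. We determine how large the resulting error can be. For $k$ classes, Bayes error $\varepsilon$ and $\Lambda=\log(k/\varepsilon)$, the worst-case asymptotic error has the exact order $\min\{1,\varepsilon\Lambda/\log\Lambda\}$. The upper bound holds for all graphs, and naive Bayes networks attain it for every $k$. In particular, we construct naive Bayes distributions with two features and Bayes error tending to zero on which every MMBN has a uniform class posterior, although every input has a class of posterior probability above one half. For two classes, no convex loss with a margin improves the order of the error. For many classes, the max-min margin and restricted max-margin losses, both Fisher consistent, can retain a constant error while the Bayes error vanishes.

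## 1 INTRODUCTION

Maximum margin Bayesian networks (MMBNs) apply the training principle of support vector machines (SVMs) to the parameters of a Bayesian network (BN) (Guo et al., 2005; Pernkopf et al., 2012). Their objective is the multi-class hinge loss of Crammer and Singer (2001). Margin training is meant to protect against a wrong model. This paper determines what it can cost when the model is right.

Tschiatschek and Pernkopf (2013) proved that fully connected MMBNs are Bayes consistent for two classes, and for more classes if every input has a dominant class. They also gave a three-class counterexample without a dominant class, and a two-class naive Bayes example having both consistent and inconsistent solutions. They asked for a quantification of the asymptotic suboptimality, and for a margin objective that is consistent on all representable distributions.

Related work falls into two groups. The first considers unrestricted score functions. There, a dominant class makes the hinge loss consistent (Liu, 2007), and modified margin losses remove this condition (Fathony et al., 2016; Nowak-Vila et al., 2020, 2022). The second considers linear scores. There, the hinge loss is consistent on separable data (Long and Servedio, 2013), but convex losses can fail under random, bounded or adversarial label noise (Long and Servedio, 2010; Ben-David et al., 2012; Awasthi et al., 2015; Ji et al., 2022).

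These lower bounds exploit wrong labels far from the decision boundary, and so do ours. However, they choose the inputs and the noise without regard to the fitted probability model. In a correct BN, such labels are exponentially rare, and the features must obey the independencies of the graph. To our knowledge, it was not known whether the error in this setting is within a constant factor of the Bayes error.

For correctly specified networks with $k$ classes and Bayes error at most $\varepsilon$, we prove the following:

1. The worst-case asymptotic error of MMBNs is
$$\Theta\left(\min\left\{1,\ \frac{\varepsilon\log(k/\varepsilon)}{\log\log(k/\varepsilon)}\right\}\right),$$
with absolute constants (Theorem 3).
2. The error of MMBNs can tend to one while the Bayes error tends to zero, even with a dominant class at every input (Theorem 1).
3. The two-class lower bound holds for every convex loss that vanishes beyond a margin. Under a doubling condition on the loss, we obtain the exact order of its error (Theorem 2).
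4. Scores that minimize the hinge risk only up to a constant factor can all have constant error while the Bayes error vanishes. This covers the two Fisher consistent losses named in the abstract (Theorem 4).

Every lower bound uses a strictly positive naive Bayes distribution and holds for all optimal solutions.

Section 2 fixes the notation, and Section 3 reviews MMBNs. Section 4 contains the results, which are discussed in Section 5. Section 6 concludes, and two proofs are deferred to the appendices.

## 2 BACKGROUND

The class $C$ takes $k\ge2$ values, and each feature in $\mathbf X=(X_1,\dots,X_L)$ takes finitely many values. We put $X_0=C$. For a directed acyclic graph $\mathcal G$ on these variables, $\mathcal B(\mathcal G)$ is the set of strictly positive distributions of the form
$$\mathrm P(c,\mathbf x)=\prod_{i=0}^L \mathrm P(x_i\mid x_{Pa(i)}).$$
The model is *correct* if the true distribution $\mathrm P^*$ belongs to $\mathcal B(\mathcal G)$. In the naive Bayes (NB) graph, the only edges lead from $C$ to the features.

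A *score* is a real function $g(c,\mathbf x)$. It predicts a class maximizing $g(\cdot,\mathbf x)$, with ties broken uniformly at random. Its probability of error is $\mathrm{Err}(g)$. The smallest possible value, attained by $\log \mathrm P^*$, is the *Bayes error*. A class $c$ is *dominant* at $\mathbf x$ if $\mathrm P^*(c\mid\mathbf x)>1/2$.

Some constructions first produce conditional probability tables with zeros. To *smooth* such a distribution means to mix each table with a small multiple of the uniform table. This yields members of $\mathcal B(\mathcal G)$ arbitrarily close to the original distribution.

Logarithms are natural. We write $t_+=\max\{t,0\}$ and
$$\rho(t)=t/\log t .$$
The function $\rho$ increases on $[e,\infty)$ and satisfies $\rho(2t)\le2\rho(t)$ there.

## 3 MAXIMUM MARGIN BAYESIAN NETWORKS

### 3.1 Formulation in Terms of Scores

Let $V(\mathcal G)$ be the vector space of scores $g=\sum_i w_i(x_i,x_{Pa(i)})$ with arbitrary real tables $w_i$. Define the hinge loss and the hinge risk by
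$$\ell(g;c,\mathbf x)=\Big(1+\max_{d\ne c}g(d,\mathbf x)-g(c,\mathbf x)\Big)_+,\qquad H_{\mathrm P}(g)=\mathbb E_{\mathrm P}\,\ell(g;C,\mathbf X).$$
We omit the subscript for the true distribution. An error can occur only where $\ell\ge1$, so
$$\mathrm{Err}(g)\le H(g).\tag{1}$$

**Definition 1 (MM Score).** *An MM score for $\mathrm P$ is a minimizer of $H_{\mathrm P}$ over $V(\mathcal G)$.*

Guo et al. (2005) optimize subnormalized log-probability tables with a margin parameter $\gamma>0$. Any table becomes subnormalized after subtracting a constant, which changes no margin. Their solutions, divided by $\gamma$, are therefore MM scores for the empirical distribution.

Pernkopf et al. (2012) maximize the empirical version of $\gamma-\gamma H(\gamma^{-1}\log \mathrm P)$ over normalized networks. This gives the same classifiers whenever the tables can be renormalized without changing the posterior (Wettig et al., 2003). For NB graphs this is always possible: normalize each feature table and absorb the normalizers into the class prior. Thus our lower bounds apply to both formulations and every $\gamma$.

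### 3.2 Large Training Sets

The next lemma is a standard stability property of linear programs; compare Shapiro and Homem-de-Mello (2000).

**Lemma 1 (Stability).** *Every distribution $\mathrm P$, positive or not, has an MM score. If $\mathrm Q$ is sufficiently close to $\mathrm P$, every MM score for $\mathrm Q$ is an MM score for $\mathrm P$.*

A proof is in Appendix A. By the strong law of large numbers, almost surely every MM score for a sufficiently large i.i.d. training set is an MM score for $\mathrm P^*$. Bounds that hold for all MM scores of $\mathrm P^*$ are therefore bounds on the asymptotic error of MMBNs.

## 4 THEORETICAL RESULTS

### 4.1 An Upper Bound for All Graphs

We compare with a rescaling of the true score. Rescaled comparators are a familiar tool in agnostic learning (e.g., Frei et al., 2021). Here, correctness of the model controls both small and negative margins.

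**Lemma 2 (Risk of the Rescaled Truth).** *Let $\mathrm P^*\in\mathcal B(\mathcal G)$ have Bayes error at most $\varepsilon\le1/2$, and let $\Lambda=\log(k/\varepsilon)$. For every MM score $g$ and every $\tau>0$,*
$$\mathrm{Err}(g)\le H(\tau^{-1}\log \mathrm P^*)\le\varepsilon\left(1+e^\tau+\Lambda/\tau\right).\tag{2}$$

*Proof.* The first inequality follows from (1), since $\tau^{-1}\log \mathrm P^*\in V(\mathcal G)$.

Write $p_c=\mathrm P^*(c\mid\mathbf X)$. Let $h=h(\mathbf X)$ be a most probable class, and let $\varepsilon^*=\Pr(C\neq h)\le\varepsilon$. With $M=\log p_C-\max_{d\ne C}\log p_d$, we have
$$H(\tau^{-1}\log \mathrm P^*)=\mathbb E(1-M/\tau)_+\le \Pr(M<\tau)+\tau^{-1}\mathbb E(-M)_+ .$$
If $C=h$ and $M<\tau$, then $p_h<e^\tau(1-p_h)$. Hence
$$\Pr(M<\tau)\le\varepsilon^*+e^\tau\,\mathbb E(1-p_h)\le(1+e^\tau)\varepsilon.\tag{3}$$
Moreover, $(-M)_+=\mathbf 1\{C\ne h\}\log(p_h/p_C)$, and
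$$\mathbb E\big[\mathbf 1\{C\ne h\}\,p_h/p_C\big]=(k-1)\,\mathbb E p_h\le k.$$
Jensen's inequality, conditionally on $C\neq h$, gives $\mathbb E(-M)_+\le\varepsilon^*\log(k/\varepsilon^*)$. This is at most $\varepsilon\Lambda$, because $t\log(k/t)$ increases on $(0,1/2]$. □

The choice $\tau=\log\Lambda-2\log\log\Lambda$ gives
$$\mathrm{Err}(g)\le(1+o(1))\,\varepsilon\rho(\Lambda)\qquad(\Lambda\to\infty).\tag{4}$$

The proof uses only that the score space contains the true log-posterior up to a function of $\mathbf x$. It therefore also covers linear SVMs under a correct logistic or softmax model. On graphs where renormalization fails, (2) still holds for the population optimum of the normalized formulation with $\gamma=\tau$, since the comparator is then $\mathrm P^*$ itself.

### 4.2 MMBNs Can Discard All Information in the Features

The following criterion is a dual certificate. It is related to the degeneracy condition for binary SVMs of Rifkin et al. (1999), and to the description of the pointwise hinge risk by couplings in Nowak-Vila et al. (2022). For an NB graph, the coupling has to match only one feature at a time.

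**Lemma 3 (Uniform Posterior).** *Let $\mathcal G$ be the NB graph, and let all class priors lie in $(0,1/2)$. Suppose that a rival class $C'$ is defined jointly with $(C,\mathbf X)\sim \mathrm P^*$ such that*

*(i) $C'\ne C$ almost surely;*

*(ii) $(C',X_i)$ and $(C,X_i)$ have the same distribution for every feature $X_i$;*

*(iii) $\Pr(c,c',\mathbf x)>0$ for all $\mathbf x$ whenever $\Pr(c,c')>0$.*

*Then every MM score assigns the same value to all classes at every $\mathbf x$.*

*Proof.* By (i),
$$\ell(g;C,\mathbf X)\ge1+g(C',\mathbf X)-g(C,\mathbf X).$$
By (ii), the right side has expectation one for all $g\in V(\mathcal G)$. Since $H(0)=1$, an MM score attains equality almost surely. By (iii), it then satisfies
$$g(c',\mathbf x)=\max_{d\ne c}g(d,\mathbf x)\quad\text{for all }\mathbf x,\text{ whenever }\Pr(c,c')>0.\tag{5}$$

Fix $\mathbf x$, and suppose that a single class $t$ has the top score. By (5), $C\ne t$ implies $C'=t$ almost surely. Thus $\Pr(C=t)=\Pr(C'=t)\ge1-\Pr(C=t)$, contrary to the assumption on the priors.

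At least two classes therefore have the top score, so the right side of (5) equals the top score for every $c$. By (ii), every class occurs as a rival $c'$. Hence every class has the top score. □

**Theorem 1.** *For every $n\ge8$ there is a strictly positive NB distribution with two features and $k=1+n+\dots+n^n$ classes such that*

*(a) the Bayes error is less than $4/n$;*

*(b) every input has a dominant class;*

*(c) every MM score for the NB graph induces the uniform class posterior at every input, and has error $1-1/k$.*

*Proof.* **The distribution.** The classes are the words of length $0,1,\dots,n$ over an alphabet of $n$ letters. Call a word of length $n$ a *leaf*. Both features take leaves as values.

The length $|C|$ equals $j$ with probability $\omega_j/(n+7)$, where $\omega_0=\omega_n=4$ and all other $\omega_j$ equal 1. Given its length, $C$ is uniform. Given $C=c$, the two features are independent and generated as follows:

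- If $|c|<n$, each feature is a uniform leaf with prefix $c$.
- If $|c|=n$, each feature is *copied* from $c$ with probability $1/2$, and is otherwise a uniform leaf.

Below, the *weight* of an event is its probability multiplied by $n+7$.

**Bayes error.** Predict the longest common prefix of $X_1$ and $X_2$. The event $|C|<n$ has weight $n+3$, and on it the prediction fails with probability $1/n$. The event that $C$ is a leaf and not both features are copied has weight 3. There are no other errors. The Bayes error is thus at most
$$\frac{(n+3)/n+3}{n+7}<\frac4n .$$

**Dominance.** Let the longest common prefix of $x_1,x_2$ have length $j$, and multiply all probabilities $\mathrm P^*(c,\mathbf x)$ by $(n+7)n^{2n}$. A common prefix of length $i<n$ receives $\omega_in^i$. Other non-leaves receive zero. A leaf $c$ receives
$$n^n\,\mathbf 1\{x_1=x_2=c\}+\mathbf 1\{x_1=c\}+\mathbf 1\{x_2=c\}+n^{-n}.$$
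The total over all classes is $7+\sum_{i=1}^jn^i$. The longest common prefix receives 4 if $j=0$, and at least $n^j$ otherwise. For $n\ge8$, this is more than half of the total.

**The rival.** Define $C'$ by three rules.

1. If $0<|C|<n$, or if $C$ is a leaf and both features are copied, delete the last letter of $C$.
2. If $C$ is a leaf and not both features are copied, let $C'$ be the empty word.
3. If $C$ is the empty word, let $C'=X_I$ for an independent uniform $I\in\{1,2\}$.

Clearly $C'\ne C$. To check (ii), fix a feature $X_i$. Given $|C|=j<n$, this feature is a uniform leaf and $C$ is its prefix of length $j$.

For each $j\in\{0,\dots,n-1\}$, rule 1 produces exactly this distribution for $(C',X_i)$, with weight 1. Rule 2 produces it for $j=0$ with additional weight 3, giving the required total $\omega_0=4$. Rule 3 has weight $4=\omega_n$ and makes $C'$ a uniform leaf. In that case $X_i=C'$ if $I=i$, and otherwise $X_i$ is an independent uniform leaf. This is the distribution of $(C,X_i)$ given $|C|=n$. Hence (ii) holds.

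**Positivity.** After generating $(C,C',\mathbf X)$, replace each feature independently by a uniform leaf with probability $\eta>0$. This preserves the NB property, (i) and (ii). It also ensures strict positivity and (iii). For small $\eta$, the strict inequalities in (a) and (b) persist. All priors are at most $4/(n+7)<1/2$, so Lemma 3 gives (c). □

The Bayes error in this example is at most $(4+o(1))\log\log k/\log k$. By (4), an MMBN error tending to one requires Bayes error at least $(1-o(1))\log\log k/\log k$. The example is thus optimal within a factor of four.

Tie-breaking does not explain the failure. The learned posterior is independent of the input, and even the best constant prediction has error $1-4/(n+7)$. On the same distribution, a fully connected MMBN is Bayes consistent by (b) and Theorem 1 of Tschiatschek and Pernkopf (2013). Removing the one superfluous edge takes it from Bayes optimal to chance level.

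### 4.3 No Convex Margin Loss Has a Bounded Error Ratio

Let $C\in\{-1,+1\}$, and put $F(\mathbf x)=g(+1,\mathbf x)-g(-1,\mathbf x)$.

**Definition 2 (Margin Loss).** *A margin loss is a convex function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$ that vanishes exactly on $[1,\infty)$. Its risk is $R_\phi(g)=\mathbb E\,\phi(CF(\mathbf X))$.*

Every nonnegative convex loss that is positive at zero and vanishes for large arguments has this form after rescaling. Such a loss is nonincreasing, so $\mathrm{Err}(g)\le R_\phi(g)$. The choice $\phi(t)=(1-t)_+$ gives $R_\phi=H$. In this subsection,
$$K=\rho(\log(1/\varepsilon)).$$

**Lemma 4 (Two-Class Construction).** *Fix a margin loss $\phi$ and an integer $s\ge2$. For all sufficiently small $\varepsilon$, the following holds with $n=\lfloor K/(2s)\rfloor$. If*
$$1\le m\le n^{s-1}\qquad\text{and}\qquad 4m\,\phi(-1)<\phi\big(-n/(4s)\big),\tag{6}$$
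*then there is a strictly positive NB distribution with $n+1$ binary features and Bayes error less than $\varepsilon$ on which every minimizer of $R_\phi$ over the NB scores has error at least $m\varepsilon/4$.*

The proof is in Appendix B.

**Theorem 2.** *Let $\phi$ be a margin loss.*

*(a) For all sufficiently small $\varepsilon$, there is a strictly positive two-class NB distribution with binary features and Bayes error less than $\varepsilon$ on which every minimizer of $R_\phi$ over the NB scores has error at least $\varepsilon K/1100$.*

*(b) Suppose that $\phi(-2t)\le D\phi(-t)$ for some $D$ and all $t\ge1$. Then the worst-case error of minimizers of $R_\phi$, over all correct two-class models with Bayes error at most $\varepsilon$, is*
$$\Theta\big(\varepsilon\,\phi(-K)\big)\qquad(\varepsilon\to0).$$
*The constants depend only on $\phi$, and NB models with binary features attain this order.*

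*Proof.* Convexity and $\phi(1)=0$ imply
$$\phi(-t)\ge\tfrac12(1+t)\,\phi(-1)\qquad(t\ge1).\tag{7}$$
For (a), take $s=2$ and $m=n/64$. For small $\varepsilon$, (6) follows from (7). Lemma 4 gives error at least $\varepsilon\lfloor K/4\rfloor/256\ge\varepsilon K/1100$.

For (b), the doubling condition gives $\phi(-t)=O(t^{\log_2D})$. Choose an integer $s>1+\log_2D$ and set
$$m=\frac{\phi(-n/(4s))}{5\phi(-1)}.$$
Then (6) holds for small $\varepsilon$. A bounded number of doublings shows that $m=\Omega(\phi(-K))$, which proves the lower bound.

For the upper bound, evaluate $R_\phi$ at $\tau^{-1}\log \mathrm P^*$, where $\tau=\frac12\log\log(1/\varepsilon)\ge1$. The value is $\mathbb E\,\phi(M/\tau)$, with $M$ as in Lemma 2. Put $u_0=2\log(1/\varepsilon)$ and split the expectation into three parts.

- The event $M\ge0$ contributes at most $(1+e^\tau)\varepsilon$, by (3).
- The event $-u_0\le M<0$ has probability at most $\varepsilon$ and contributes at most $\varepsilon\phi(-4K)$.
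- At an input with absolute log-odds $u>u_0$, the less likely class has probability at most $e^{-u}\le\varepsilon e^{-u/2}$. Hence $M<-u_0$ contributes at most $\varepsilon\sup_{u\ge0}e^{-u/2}\phi(-u)=O(\varepsilon)$.

We have $e^\tau=O(K)$. By (7) and doubling, the sum is $O(\varepsilon\phi(-K))$. □

For example, the worst-case error has order $\varepsilon K$ for the hinge loss and $\varepsilon K^2$ for the squared hinge loss.

### 4.4 The Worst-Case Error for Any Number of Classes

Together, the two constructions match Lemma 2 for all $k$.

**Theorem 3.** *There are absolute constants $\alpha,\varepsilon_0>0$ such that the following holds for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$, with $\Lambda=\log(k/\varepsilon)$.*

*(a) For every graph $\mathcal G$ and every $\mathrm P^*\in\mathcal B(\mathcal G)$ with $k$ classes and Bayes error at most $\varepsilon$, every MM score satisfies*
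$$\mathrm{Err}(g)\le\min\{1,\ 2\varepsilon\Lambda/\log\Lambda\}.$$

*(b) There is a strictly positive NB distribution with $k$ classes and Bayes error at most $\varepsilon$ for which every MM score for the NB graph satisfies*
$$\mathrm{Err}(g)\ge\alpha\min\{1,\ \varepsilon\Lambda/\log\Lambda\}.$$

*Proof.* Part (a) follows from (4).

For (b), we first describe how to enlarge an NB distribution $\mathrm P_0$. Given $p\in(0,1]$, sample from $\mathrm P_0$ with probability $p$. Otherwise, output a new class $\bot$ and set every feature to a new symbol $\bot$. (Omit this class if $p=1$.) Add classes of prior zero until there are $k$ classes. The result $\mathrm P$ is an NB distribution whose Bayes error is $p$ times that of $\mathrm P_0$.

Let $g_0$ be the restriction of a score $g$ to the old classes and symbols. Then $H_{\mathrm P}(g)\ge pH_{\mathrm P_0}(g_0)$. Every $g_0$ has an extension attaining equality: give the new classes very low scores on old inputs, and give class $\bot$ a very large weight on the new symbol. Thus MM scores for $\mathrm P$ restrict to MM scores for $\mathrm P_0$. Additional classes cannot raise the probability of a correct prediction on old inputs. The error of $g$ is therefore at least $p$ times that of $g_0$.

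**Case 1: $k\le1/\varepsilon$.** Here $\rho(\Lambda)\le2\rho(\log(1/\varepsilon))$. Take $p=1$ and the distribution of Theorem 2(a) for the hinge loss. The Bayes error is less than $\varepsilon$, and every MM score has error at least $\varepsilon\rho(\Lambda)/2200$.

**Case 2: $k>1/\varepsilon$.** Here $\rho(\Lambda)\le2\rho(\log k)$. Let $n=\lfloor\rho(\log k)/2\rfloor$. For small $\varepsilon_0$, we have $n\ge8$ and $n\ge\rho(\Lambda)/6$. The distribution of Theorem 1 has at most $2n^n\le2\sqrt k\le k-1$ classes. Enlarge it with $p=\min\{1,\varepsilon n/4\}$. The Bayes error is less than $\varepsilon$, and every MM score has error at least
$$p/2\ge\min\{1,\varepsilon\rho(\Lambda)\}/48.$$

In both cases, finish by smoothing $\mathrm P$. By Lemma 1, sufficiently slight smoothing creates no new MM scores. It changes the error of any classifier by at most the total variation distance, which can be made arbitrarily small. This proves (b). □

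### 4.5 Approximate Solutions and Fisher Consistent Losses

The next construction shows that a constant error can persist without exact optimization. Its proof counts only strict misclassifications.

**Theorem 4.** *For all $A\ge1$ and $\varepsilon>0$, there is a strictly positive NB distribution with Bayes error less than $\varepsilon$ such that every NB score $g$ with $H(g)\le A\min H$ has error at least $1/(16A)$.*

*Proof.* Put $B=6A$, $\delta=\min\{\varepsilon,1/4\}$ and $T=1+B+2\delta$. Define $r\in(0,1)$ by $Br=\delta(1-r)$.

The classes are the words in $\{0,1\}^n$ and a background class $\circ$. The features are $J\in\{0,1\}^n\cup\{*\}$ and $n$ bits $\mathbf Z$. Let $Y,W$ be independent uniform words. Obtain $U$ from $W$ by overwriting each bit, independently with probability $r$, by the corresponding bit of $Y$. Consider the following mixture.

| Component | $(C,J,\mathbf Z)$ | Probability |
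|---|---|---|
| 1 | $(\circ,Y,W)$ | $1/T$ |
| 2 | $(Y,Y,U)$ | $B/T$ |
| 3 | $(\circ,*,Y)$ | $\delta/T$ |
| 4 | $(Y,*,U)$ | $\delta/T$ |

Given any class, $J$ and the bits of $\mathbf Z$ are independent, so this is an NB distribution.

Predict $J$ if $J\ne*$ and $\mathbf Z$ agrees with $J$ in more than $(1/2+r/4)n$ positions. Otherwise predict $\circ$. By the law of large numbers, the error of this rule tends to $\delta/T<\varepsilon$ as $n\to\infty$. Fix $n$ for which it is below $\varepsilon$.

The NB score $g^\circ=\mathbf 1\{c=j\}+\mathbf 1\{c=\circ,\ j=*\}$ has hinge risk $2(1+\delta)/T\le2.5/T$.

Now let $g$ be any NB score, and define
$$F(\mathbf z)=g(Y,Y,\mathbf z)-g(\circ,Y,\mathbf z).$$
Given $Y$, this function is affine in $\mathbf z$. The corresponding difference at $J=*$ is $F(\mathbf z)-\kappa$, where $\kappa$ depends only on $Y$. With $\Delta=F(Y)-F(W)$,
$$\mathbb E[F(U)\mid Y,W]=F(W)+r\Delta .$$
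Keep only components 2, 3 and 4, and apply Jensen's inequality given $(Y,W)$. Using $a_++b_+\ge(a+b)_+$ twice, we obtain
$$\begin{aligned}
T\,H(g)&\ge B\,\mathbb E\big(1-F(W)-r\Delta\big)_+ +\delta\,\mathbb E\Big[\big(1+F(Y)-\kappa\big)_++\big(1-F(W)-r\Delta+\kappa\big)_+\Big]\\
&\ge B\,\mathbb E\big(1-F(W)-r\Delta\big)_++\delta(1-r)\,\mathbb E\Delta_+\\
&\ge B\,\mathbb E\big(1-F(W)\big)_+ .
\end{aligned}$$
Hence $H(g)\le3A/T$ implies $\Pr(F(W)\le0)\le1/2$. Component 1 is misclassified whenever $F(W)>0$. Thus
$$H(g)\le3A/T\quad\Longrightarrow\quad\mathrm{Err}(g)\ge\frac1{2T}\ge\frac1{15A}.\tag{8}$$

Finally, smooth the distribution so slightly that the Bayes error stays below $\varepsilon$, the risk of $g^\circ$ stays below $2.6/T$, and every outcome retains at least $15/16$ of its probability. A score within a factor $A$ of the new minimum then has original risk at most $(16/15)\cdot2.6A/T<3A/T$. By (8), its new error is at least $1/(16A)$. □

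For $v=g(\cdot,\mathbf x)$, the *max-min margin loss* is
$$\max_q\Big\{1-\max_dq_d+\sum_dq_dv_d\Big\}-v_c,$$
where $q$ ranges over probability vectors (Fathony et al., 2016; Nowak-Vila et al., 2020). The *restricted max-margin loss* takes the same maximum over those $q$ with $q_c=\max_dq_d$ (Nowak-Vila et al., 2022). Both are consistent for unrestricted scores.

**Corollary 1.** *For every $\varepsilon>0$, there is a correct NB model with Bayes error less than $\varepsilon$ on which every risk minimizer of either loss has error at least $1/32$.*

*Proof.* Both losses are at most $\ell=\max_q\{1-q_c+\sum_dq_dv_d\}-v_c$. Taking $q$ concentrated on $c$, or uniform on $c$ and its best competitor, shows that both are at least $\ell/2$. Their minimizers therefore satisfy $H(g)\le2\min H$. Apply Theorem 4 with $A=2$. □

## 5 DISCUSSION

Tschiatschek and Pernkopf (2013) suggested selecting among optimal MMBNs by likelihood or entropy. No such selection can avoid our lower bounds, because they hold for every optimal solution. In Theorem 1, a penalty on a norm of the score tables does not help either, since the zero tables minimize both the risk and the penalty.

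They also sought a margin objective that is consistent whenever the model is correct. Theorem 2 rules this out for convex margin losses, even if consistency is relaxed to a constant multiple of the Bayes error. Losses that vanish beyond a margin are known to lose information about class probabilities (Bartlett and Tewari, 2007). When parameters are shared between inputs, they also lose classification accuracy. Our results do not cover bounded nonconvex losses, or objectives that give positive weight to the likelihood (Peharz et al., 2013).

The lower bounds concern the worst case, and we have not determined the best constant in Theorem 3. The upper bound limits how often the failure can be severe. For fixed $k$, the ratio to the Bayes error grows only sublogarithmically in $1/\varepsilon$. A constant error at Bayes error $\varepsilon$ requires $\log k=\Omega(\varepsilon^{-1}\log(1/\varepsilon))$. The large label set in Theorem 1 is therefore unavoidable.

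## 6 CONCLUSION

We determined, up to absolute constants, the worst-case asymptotic error of MMBNs under correct models as a function of the Bayes error and the number of classes. Naive Bayes networks already realize the worst case, which includes chance-level prediction on nearly noiseless problems.

Open questions are the leading constant, and whether the collapse in Theorem 1 also occurs in compactly parameterized sequence models, where exponentially many labels arise naturally.

## A PROOF OF LEMMA 1

*Proof.* The set
$$\Pi=\{(g,\xi):\ g\in V(\mathcal G),\ \xi_{c,\mathbf x}\ge\ell(g;c,\mathbf x)\text{ for all }c,\mathbf x\}$$
is a nonempty polyhedron that does not depend on the distribution. For any distribution $\mathrm Q$, the linear function $\langle \mathrm Q,\xi\rangle$ is nonnegative on $\Pi$. It therefore attains its minimum on a face $\Phi(\mathrm Q)$. The MM scores for $\mathrm Q$ are exactly the first components of points in this face.

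If the second claim fails, there are $\mathrm Q_j\to \mathrm P$ with $\Phi(\mathrm Q_j)\not\subseteq\Phi(\mathrm P)$. Since $\Pi$ has finitely many faces, we may assume that all $\Phi(\mathrm Q_j)$ equal one face $\Phi$. For $(g,\xi)\in\Phi$ and $(g',\xi')\in\Pi$, we have $\langle \mathrm Q_j,\xi-\xi'\rangle\le0$ for all $j$. Passing to the limit gives $\Phi\subseteq\Phi(\mathrm P)$, a contradiction. □

## B PROOF OF LEMMA 4

*Proof.* The features are $J\in\{0,1\}$ and $\mathbf Z\in\{0,1\}^n$. Write $|\mathbf z|=\sum_iz_i$, and put $r=1/(mn)$ and $\beta=4m\phi(-1)$. Assign the following weights to the outcomes $(c,j,\mathbf z)$.

| | $j=0$ | $j=1$ |
|---|---|---|
| $c=+1$ | $1$ | $2^{-n}$ |
| $c=-1$ | $m\,r^{\lvert\mathbf z\rvert}$ | $\Gamma\,r^{\lvert\mathbf z\rvert}$ |

Choose $\Gamma$ so that the total weight is
$$2^n+1+(m+\Gamma)(1+r)^n=4/\varepsilon .$$

The choice of $n$ gives $n^{sn}\le\varepsilon^{-1/2}$. For small $\varepsilon$, it follows that $r^n\ge\varepsilon^{1/2}$ and $2^n\le\varepsilon^{-1/2}$. Also $(1+r)^n\le e$ and $m\le n^{s-1}\le(\log(1/\varepsilon))^{s-1}$. For sufficiently small $\varepsilon$, depending only on $\phi$ and $s$, we thus have $\Gamma\ge1/\varepsilon$ and
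$$\Gamma r^n>\beta,\qquad\binom ns\phi(1/2)>\beta.\tag{9}$$
Within each class, the weights factor over the features. Multiplying them by $\varepsilon/4$ therefore gives a strictly positive NB distribution.

**Bayes error.** Predict $+1$ exactly when $j=0$ and $\mathbf z\ne\mathbf 0$. The misclassified weight is
$$1+1+m\big((1+r)^n-1\big)\le2+m(e^{1/m}-1)\le1+e<4.$$
So the Bayes error is less than $\varepsilon$.

**A comparator.** The score differences of the NB model are the affine functions
$$F(j,\mathbf z)=b+\kappa j+\sum_ia_iz_i .$$
The function $1-2j$ has margin $-1$ on a set of weight $m(1+r)^n+1\le m+e\le4m$, and margin $1$ elsewhere. Hence every minimizer has weighted loss at most $\beta$.

**The minimizers.** Let $F$ be a minimizer, put $S=\sum_ia_i$, and suppose that $b\le0$. We examine three sets of outcomes.

First, there are $\binom ns$ positive outcomes with $j=0$ and $|\mathbf z|=s$. Each has weight 1, and their mean score is $b+sS/n$. Jensen's inequality and (9) give $\phi(b+sS/n)<\phi(1/2)$. Therefore $b+sS/n>1/2$, and so
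$$S>n/(2s).$$

Second, the negative outcome with $j=1$ and $\mathbf z=(1,\dots,1)$ has weight $\Gamma r^n>\beta$. Its loss must be less than $1=\phi(0)$, so
$$b+\kappa+S<0.$$

Third, the positive outcomes with $j=1$ have total weight 1 and mean score
$$b+\kappa+S/2<-S/2<-n/(4s).$$
By Jensen's inequality and (6), their weighted loss is at least $\phi(-n/(4s))>\beta$. This is a contradiction.

Every minimizer therefore has $b>0$. It misclassifies the outcome $(-1,0,\mathbf 0)$, which has probability $m\varepsilon/4$. □
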